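\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tol}{\mathsf{tol}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Accuracy of Gaussian Predictive Processes\\ in Terms of the Number of Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform error made when a Gaussian process is replaced by its conditional mean given $m$ knots. If $\kappa$ is the largest residual standard deviation, the accuracy bound of Tokdar (2011) gives an error of order $\kappa^{1/2}$, and later work gives $\kappa\sqrt{\log(1/\kappa)}$. We show that for standard covariance functions the logarithm should count knots. For a unit variance square-exponential process, with any knots, any length scales and any domain on which $\kappa^2\le1/2$, the error exceeds $u\kappa$ with probability at most $me^{-u^2/2}$ times an explicit polynomial in $u$ that depends only on the dimension. The same bound holds when the error at each point is divided by its own standard deviation. The power of $m$ and the constant in the exponent are optimal. We give related bounds for Mat\'ern and other stationary covariances and for varying coefficient models, and lower bounds for the knots chosen by pivoted Cholesky factorization.
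\end{abstract}

\section{Introduction}

Gaussian process priors are a standard tool in spatial statistics, computer emulation and nonparametric regression \citep{rw06}. Exact computation with them is expensive, and the process $\omega$ is often replaced by its predictive process, the conditional mean of $\omega$ given its values at $m$ knots \citep{tokdar07,banerjee08}. The replacement is justified when the residual $\xi$ is uniformly small. A knot selection algorithm, however, reports only the number $m$ and the standard deviations $\sigma(t)$ of $\xi(t)$. An accuracy bound has to convert these into a statement about sample paths.

\citet[Theorem 2.1]{tokdar11} gave two such bounds. Write $\kappa_S=\sup_{t\in S}\sigma(t)$. If $T\subset[a,b]^p$ and $\var\{\omega(s)-\omega(t)\}\le c^2\|s-t\|^2$, and if $S$ is finite, then
\begin{equation}\label{old}
\begin{split}
P\Big(\sup_T|\xi|>\epsilon\Big)&\le3\exp\Big\{-\frac{\epsilon^2}{27^2\cdot2pc(b-a)\,\kappa_T}\Big\},\\
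P\Big(\sup_S|\xi|>\epsilon\Big)&\le3\exp\Big\{-\frac{\epsilon^2}{9\kappa_S^2(2+\log|S|)}\Big\}.
\end{split}
\end{equation}
The first bound has since been sharpened. For stationary processes, \citet{wtw20} obtain an error of order $\kappa_T\sqrt{\log(1/\kappa_T)}$ with Gaussian concentration, which is also the order given by general entropy bounds \citep{talagrand94}. It is the right order for Mat\'ern covariances with well spread knots \citep{tw20}. \citet{winkle25} give bounds that need no stationarity. For the square-exponential covariance in dimension $p\ge2$, both their bound and that of \citet{wtw20} lose a power of $m$. Among bounds that follow $\sigma(t)$, that of \citet{lederer19} has an additive discretization term, and that of \citet{tw22} has width of order $\sigma(t)\sqrt{\log\{e/\sigma(t)\}}$, with a constant that depends on the domain and the length scale.

We show (Section \ref{accuracy}) that for the square-exponential covariance the residual obeys, up to a polynomial factor in the threshold, the union bound for $m$ Gaussian variables. Once the knots have halved the prior variance, the factor in front depends neither on $1/\kappa_S$ nor on the size or shape of $S$. The result extends to the standardized residual $\xi(t)/\sigma(t)$, even though $\sigma$ vanishes at the knots and the knots may be arbitrarily close together. Other stationary covariances are treated in Section \ref{other}. These results assume more about the covariance than (\ref{old}) does, and some such assumption is necessary (Section \ref{need}). Section \ref{adaptive} discusses the adaptive knots of \citet{tokdar11} and gives lower bounds. Section \ref{applic} covers the varying coefficient models of that paper.

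Several of our tools are borrowed. Raising a kernel to a power and counting dimensions is a device of \citet{barvinok02} and \citet{alon09}. The trace norm step in Lemma \ref{lem:max} resembles bounds for quantum state discrimination \citep{tyson09}. The proof of Theorem \ref{thm:stat} uses eigenvalue bounds in the style of \citet{schaback95}, along with polynomial approximation, which a recent preprint applies to posterior suprema in bandit problems \citep{pwucb26}. The main new ingredient is Lemma \ref{lem:fock}, a trace inequality that keeps the dimension count linear in $m$ on every set. It was suggested by the inequality of \citet{lech60}, which controls the codimension of high powers of an ideal by the codimension of the ideal.

\section{Predictive process approximation}

\subsection{Definition}

Let $\omega$ be a zero mean Gaussian process on $\R^p$ with continuous paths and covariance $\psi$. Given knots $t_1,\dots,t_m\in\R^p$, $m\ge1$, put
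\[
\nu(t)=\ex\{\omega(t)\mid\omega(t_1),\dots,\omega(t_m)\},\qquad\xi=\omega-\nu,\qquad\sigma^2(t)=\var\{\xi(t)\}.
\]
The processes $\nu$ and $\xi$ are independent and $\nu$ has rank at most $m$. Throughout, $S\subset\R^p$ is a bounded set, finite or not, with $\kappa_S=\sup_S\sigma>0$.

For $\eta>0$, let $m_S(\eta)$ be the smallest positive number of knots with which the residual standard deviation can be made at most $\eta$ on $S$. Clearly
\[
m_S(\kappa_S)\le m .
\]
Also $\sigma(t)\le\min_i\rho(t,t_i)$, where $\rho(s,t)=[\var\{\omega(s)-\omega(t)\}]^{1/2}$ is the canonical metric. So $m_S(\eta)$ is at most the $\eta$-covering number of $S$ under $\rho$, the quantity on which entropy bounds rest. For smooth processes it is far smaller.

\subsection{Accuracy bound}\label{accuracy}

For $u>0$ define
\[
H_p(u)=300\,(1+2u)\,\big(u^2/4+3p+3\big)^{p+1}e^{-u^2/2}.
\]

\begin{thm}\label{thm:main}
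Let $\psi(s,t)=\exp\{-\|Q(s-t)\|^2/2\}$, where $Q$ is any $p\times p$ matrix. For any $m$ knots, any bounded $S\subset\R^p$ and all $\epsilon,u>0$,
\begin{enumerate}
\item[(i)] $\displaystyle P\Big(\sup_{t\in S}|\xi(t)|>\epsilon\Big)\le m_S\big(\min\{\kappa_S,2^{-1/2}\}\big)\,H_p(\epsilon/\kappa_S)$;
\item[(ii)] $\displaystyle P\Big(|\xi(t)|>u\,\sigma(t)\text{ for some }t\in S\Big)\le\max\{m,\,m_S(2^{-1/2})\}\,H_p(u)$.
\end{enumerate}
In particular, if $\kappa_S^2\le1/2$, the factor multiplying $H_p$ is at most $m$ in both bounds.
\end{thm}

All theorems are proved in Appendix \ref{appendix}. By (ii), for $\delta\le1/2$ the band $\nu(t)\pm u\sigma(t)$ covers $\omega$ on the whole region $\{\sigma^2\le1/2\}$ with probability at least $1-\delta$, where
\begin{equation}\label{mult}
u^2=2\log(m/\delta)+O\big(p\log\{p+\log(m/\delta)\}\big)
\end{equation}
and the implied constant is absolute. The dimension does not multiply $\log m$, and the unbounded factor $\sqrt{\log\{e/\sigma(t)\}}$ of \citet{tw22} is absent.

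\subsection{Other stationary covariances}\label{other}

Suppose $\psi(s,t)=\int e^{i\lambda\cdot(s-t)}f(\lambda)\,d\lambda$. Call $f$ {\it regular} if there are a nonincreasing $g:(0,\infty)\to(0,\infty)$ and constants $A\ge1$, $\alpha>0$ such that
\begin{equation}\label{reg}
g(\|\lambda\|)\le f(\lambda)\le Ag(\|\lambda\|)\quad(\lambda\ne0),\qquad g(xr)\le Ax^{-p-2\alpha}g(r)\quad(x,r\ge1).
\end{equation}
Say that $f$ is of {\it Mat\'ern type} if $g(r)$ can be taken proportional to $(1+r)^{-p-2\alpha}$. Mat\'ern covariances of any smoothness are of this type, as are the powered exponentials $\exp(-\|s-t\|^{2\alpha})$ with $\alpha<1$. The rational quadratic and square-exponential covariances have regular spectral densities.

\begin{thm}\label{thm:stat}
Let $f$ be regular. The following hold for any knots and all $u>0$.
\begin{enumerate}
\item[(i)] If $T=[a,b]^p$ then, with $C$ depending only on $f$ and $b-a$,
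\[
P\Big(\sup_{t\in T}|\xi(t)|>u\kappa_T\Big)\le C\,m_T(\kappa_T)\,(1+u)^Ce^{-u^2/2}.
\]
\item[(ii)] There are $C,\kappa_0>0$, depending only on $f$, such that for every bounded $S$ with $\kappa_S\le\kappa_0$,
\[
P\Big(\sup_{t\in S}|\xi(t)|>u\kappa_S\Big)\le C\,m_S(\kappa_S)^\gamma\,(1+u)^Ce^{-u^2/2}.
\]
Here $\gamma=1$ if $f$ is of Mat\'ern type and $\gamma=p+1$ otherwise.
\end{enumerate}
\end{thm}

In all these cases $\ex\sup_S|\xi|\le C\kappa_S\sqrt{\log(2m)}$. Since $S$ is arbitrary, part (ii) applies with the same constants to $\omega(Qt)$ for every $p\times p$ matrix $Q$.

\subsection{Need for structure}\label{need}

The Lipschitz condition behind (\ref{old}) cannot by itself give such bounds, even for stationary processes. Let $\omega_0$ be square-exponential with $Q=I$, let $Z$ be an independent standard normal variable, and put $\omega(t)=Z+\eta\,\omega_0(t/\eta)$ on $T=[0,1]^p$. The Lipschitz condition holds with $c=1$. With one knot at the origin,
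\[
\xi(t)=\eta\{\omega_0(t/\eta)-\omega_0(0)\}+\theta(t)\omega(0),\qquad0\le\theta(t)\le\eta^2.
\]
As $\eta\to0$, $\kappa_T$ is of order $\eta$. Sudakov's minoration on a grid of spacing $\eta$ shows that $\ex\sup_T|\xi|$ is at least of order $\kappa_T\sqrt{\log(1/\kappa_T)}$, although $m=1$.

\section{Adaptive predictive process}\label{adaptive}

\subsection{Pivoting and dynamic stopping}

The algorithm of \citet{tokdar11} places each new knot at a maximizer of the current $\sigma$ over $S$, and stops once $\kappa_S\le\kappa_\tol$. Suppose it stops with $m$ knots, that $\psi$ is square-exponential, and that $\kappa_\tol^2\le1/2$. Then Theorem \ref{thm:main} gives
\[
P\Big(\sup_S|\xi|>u\kappa_\tol\Big)\le mH_p(u).
\]
The matrix $Q$ enters only through $m$, so the same formula serves at every parameter value visited by a sampler.

As an example take $p=2$, $m=300$ and $\kappa_S=0.01$. Since $300H_2(7.3)<0.05$, the error is at most $0.073$ with probability $0.95$, whatever the set $S$. The first bound in (\ref{old}) gives about $10.9\sqrt{c(b-a)}$. For finite sets of moderate size, the union bound $2|S|e^{-u^2/2}$ can still be numerically smaller than ours.

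The next result shows that the factor $\sqrt{\log m}$ is present for these knots.

\begin{thm}\label{thm:greedy}
Let $f$ be regular and run the algorithm on $T=[a,b]^p$ without stopping. Let $\xi_m$ and $\kappa_m$ be the residual and its largest standard deviation on $T$ after $m$ steps. Then
\[
\sqrt{1-1/p}\;\le\;\limsup_{m\to\infty}\frac{\ex\sup_T|\xi_m|}{\kappa_m\sqrt{2\log m}}\;\le\;1.
\]
If $f$ is of Mat\'ern type, the upper limit equals $1$.
\end{thm}

For the square-exponential covariance, \citet{santin17} prove $\kappa_m\le C\exp(-cm^{1/p})$ for some $C,c>0$. The expected error is therefore $O(\kappa_m\sqrt{\log\log(1/\kappa_m)})$. So the order $\kappa\sqrt{\log(1/\kappa)}$, which \citet[Section 3.1]{wtw20} expected to be the full rate of convergence, is not sharp for this covariance.

\subsection{Geometric illustration}

Well separated knots show that Theorem \ref{thm:main} has the right dependence on $m$. Take $Q=I$, a unit vector $v$, knots $t_i=iLv$, and $S=\{t_i+hv:1\le i\le m\}$ with a small $h>0$. As $L\to\infty$, the residuals on $S$ converge in law to independent $N(0,1-e^{-h^2})$ variables. Both probabilities in the theorem, with $\epsilon=u\kappa_S$, then tend to $1-P(|Z|\le u)^m$.

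For $0<\eta<1$ and $u^2=(2-\eta)\log m$, this limit tends to $1$ as $m\to\infty$, while $m^{1-\eta}e^{-u^2/2}=m^{-\eta/2}$. Hence $m$ cannot be replaced by a smaller power of $m$, whatever the polynomial factor in $H_p$, and the constant $2$ in (\ref{mult}) cannot be lowered. A single point shows that the exponent $u^2/2$ cannot be increased.

\section{Application to varying coefficient models}\label{applic}

The spatial regression models in \citet{tokdar11} have the nonstationary form
\begin{equation}\label{vc}
\omega(t)=x_0(t)\omega_0(t)+\dots+x_J(t)\omega_J(t).
\end{equation}
Here the $\omega_j$ are independent with covariances $\exp(-\beta_j\|s-t\|^2/2)$, $\beta_j>0$, and the $x_j$ are fixed continuous functions, into which we absorb the variance parameters. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme values of $\beta_j$. Let $m_0$ be the number $m_S(2^{-1/2})$ for the process $\omega_j$ with $\beta_j=\beta_{\max}$.

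\begin{thm}\label{thm:vc}
For the process (\ref{vc}), any $m$ knots, any bounded $S$ and all $u>0$,
\[
P\Big(|\xi(t)|>u\,\sigma(t)\text{ for some }t\in S\Big)\le(\beta_{\max}/\beta_{\min})^p\max\{m,m_0\}\,H_{p+J}(u).
\]
\end{thm}

The bound does not depend on the functions $x_j$. They may be so rough that the Lipschitz condition behind (\ref{old}) fails.

\section{Discussion}

For the covariances considered here, the step from pointwise to uniform accuracy costs a factor of order $\sqrt{\log m}$, however small the tolerance. Any estimate of $\kappa$ in terms of $m$, such as those of \citet{santin17} or \citet{neumayer26}, thus yields a sample path bound at that cost. Like (\ref{old}), our bounds concern the prior. They do not compare the posterior distributions of the exact and approximate models.

We do not claim that the polynomial factor in $H_p$, or the exponent $\gamma=p+1$ in Theorem \ref{thm:stat}, is optimal. We have also not determined the upper limit in Theorem \ref{thm:greedy} for the square-exponential covariance.

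\appendix
\section{Technical details}\label{appendix}

Write $G\preceq G'$ if $G'-G$ is positive semidefinite, and $G^{\circ q}$ for the entrywise power, with $G^{\circ0}$ the matrix of ones. By the Schur product theorem, $0\preceq G\preceq G'$ implies $G^{\circ q}\preceq G'^{\circ q}$.

For Hermitian $G\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and real $x\ge0$, put $\tau(G;x)=\sum_{j>x}\lambda_j$. By Ky Fan's principle, $\tau(G;x)$ is the minimum of $\tr\{(I-P)G\}$ over orthogonal projections $P$ of rank at most $x$. So it is monotone, concave and unitarily invariant in $G$, and
\begin{equation}\label{subadd}
\tau(G+G';x+x')\le\tau(G;x)+\tau(G';x').
\end{equation}
If $G$ is the Gram matrix of vectors $v_t$ and $E$ is a subspace of dimension at most $x$, then $\tau(G;x)\le\sum_t\dist(v_t,E)^2$.

By continuity and monotone convergence, it suffices to bound each probability over finite subsets of $S$. In doing so we keep $\kappa_S$ and $m_S$ at their values for the full set. Points with $\sigma(t)=0$ can be discarded, since $\xi(t)=0$ almost surely at each of them.

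\begin{lem}\label{lem:max}
Let $(X_1,\dots,X_N)$ be a zero mean Gaussian vector with covariance $\Sigma$, where $\Sigma_{ii}\le1$. Let $M,d\ge1$. Suppose that for every probability vector $\mu$ the matrices $\Gamma_q=(\sqrt{\mu_i\mu_j}\,\Sigma_{ij}^q)_{i,j}$ satisfy
\begin{equation}\label{hyp}
\tau\big(\Gamma_q;2M(q+r)^d\big)\le2^{1-r}\qquad\text{for all integers }q\ge0,\ r\ge2.
\end{equation}
Then $P(\max_i|X_i|>u)\le300M(1+2u)(u^2/4+3d)^de^{-u^2/2}$ for all $u>0$.
\end{lem}

\begin{proof}
Let $P_u$ be the probability in question, which we may assume positive, and let $\theta=u^2/4$. For $\varepsilon=\pm1$, let $A_{i\varepsilon}$ be the event that $i$ is the first index with $|X_i|>u$ and that $X_i$ has sign $\varepsilon$. By symmetry, $P(A_{i\varepsilon})=P_u\mu_i/2$ for a probability vector $\mu$. We ignore indices with $\mu_i=0$. Define
\[
e_{i\varepsilon}=\frac{1_{A_{i\varepsilon}}}{\sqrt{P(A_{i\varepsilon})}},\qquad
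F_{i\varepsilon}=\sqrt{\mu_i/2}\,\exp\Big\{\frac{u\varepsilon X_i}2-\frac{u^2(1+\Sigma_{ii})}8\Big\}.
\]
The $e_{i\varepsilon}$ are orthonormal in $L^2(P)$. The exponential is at least $e^\theta$ on $A_{i\varepsilon}$, so
\[
\sum_{i,\varepsilon}\ex(e_{i\varepsilon}F_{i\varepsilon})\ge P_u^{1/2}e^\theta .
\]
The left side is at most the trace norm of the operator with columns $F_{i\varepsilon}$. That norm is $\tr\Gamma^{1/2}$, where $\Gamma$ is the Gram matrix
\[
\ex(F_{i\varepsilon}F_{j\varepsilon'})=\tfrac12\sqrt{\mu_i\mu_j}\,e^{\theta(\varepsilon\varepsilon'\Sigma_{ij}-1)}
=\sum_{q\ge0}c_q(\Gamma_q)_{ij}\frac{(\varepsilon\varepsilon')^q}2,\qquad c_q=\frac{e^{-\theta}\theta^q}{q!}.
\]
The $2\times2$ matrix with entries $(\varepsilon\varepsilon')^q/2$ is a projection of rank one. The map $G\mapsto\tr G^{1/2}$ is subadditive, by the triangle inequality for the trace norm applied to stacked square roots. Therefore
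\begin{equation}\label{nuclear}
P_u\le e^{-u^2/2}\Big(\sum_{q\ge0}c_q^{1/2}\tr\Gamma_q^{1/2}\Big)^2.
\end{equation}

Fix $q$ and let $n_r=2M(q+r)^d$. The eigenvalues of $\Gamma_q$ with index at most $n_2$ sum to at most $\tr\Gamma_q\le1$. For $r\ge3$, those with index in $(n_{r-1},n_r]$ sum to at most $2^{2-r}$, by (\ref{hyp}). Put $y=\theta+3d$ and $s=d/y\le1/3$, and note that $x^d\le(y/e)^de^{sx}$ for $x\ge0$. The Cauchy--Schwarz inequality on each block gives
\begin{align*}
\tr\Gamma_q^{1/2}\le\sum_{r\ge2}(2^{2-r}n_r)^{1/2}
&\le\{2M(y/e)^de^{sq}\}^{1/2}\frac{e^s}{1-e^{s/2}/\sqrt2}\\
&\le8.5\,\{2M(y/e)^de^{sq}\}^{1/2}.
\end{align*}
Next, $c_qe^{sq}=e^{\theta'-\theta}c_q'$, where $c_q'$ are the Poisson probabilities with mean $\theta'=\theta e^s$. Here $\theta'-\theta\le\theta s/(1-s)\le d$. With $w_q=1+(q-\theta')^2/\theta'$,
\[
\Big(\sum_q\sqrt{c_q'}\Big)^2\le\sum_qc_q'w_q\sum_qw_q^{-1}\le2\big(1+\pi\sqrt{\theta'}\big)\le2(1+2u).
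\]
We bounded the last sum by the maximum of a unimodal function plus its integral. So the squared sum in (\ref{nuclear}) is at most $4(8.5)^2M(1+2u)y^d$, and $4(8.5)^2<300$.
\end{proof}

For a finite set $S\subset\R^p$, real weights $w=(w_t)_{t\in S}$ and $\beta\ge0$, let $G_\beta(w)$ be the matrix with entries $w_sw_t\exp(-\beta\|s-t\|^2/2)$.

\begin{lem}\label{lem:fock}
Let $\beta_1,\dots,\beta_n>0$ and $\beta=\sum_i\beta_i$. For each $i$, let $\sigma_i$ be the residual standard deviation of the process with covariance $\exp(-\beta_i\|s-t\|^2/2)$ for some set of at most $m_i$ knots. Then for $0\le\beta'\le\beta$,
\[
\tau\Big(G_{\beta'}(w);\ 2\sum_{i=1}^nm_i(\beta/\beta_i)^p\Big)\le2\sum_{t\in S}w_t^2\prod_{i=1}^n\sigma_i^2(t).
\]
\end{lem}

\begin{proof}
Let $\mathcal F_\beta$ be the Fock space of entire functions on $\mathbb C^p$ with squared norm $(\beta/\pi)^p\int|F(z)|^2e^{-\beta\|z\|^2}dz$. Its reproducing kernel is $e^{\beta z\cdot\bar z'}$ \citep[Section 1.6]{folland89}. The normalized kernel vectors $k_z^\beta$ satisfy
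\[
\langle k^\beta_{z'},k^\beta_z\rangle=\exp\{\beta(z\cdot\bar z'-\|z\|^2/2-\|z'\|^2/2)\}.
\]
For real points this is the square-exponential covariance. By the definition of the norm, $\|F\|^2=(\beta/\pi)^p\int|\langle F,k_z^\beta\rangle|^2dz$. Let $D\succeq0$ be a bounded operator. Summing the last identity over $F=D^{1/2}e_j$, for an orthonormal basis $(e_j)$, gives
\begin{equation}\label{trace}
\tr D=(\beta/\pi)^p\int_{\mathbb C^p}\langle Dk_z^\beta,k_z^\beta\rangle\,dz.
\end{equation}

Let $\Pi_i$ be the projection in $\mathcal F_{\beta_i}$ onto the orthogonal complement of the kernel vectors at the $i$th set of knots. Put $v_i(z)=\|\Pi_ik_z^{\beta_i}\|^2\in[0,1]$, so that $v_i(t)=\sigma_i^2(t)$ for real $t$. Applying (\ref{trace}) in $\mathcal F_{\beta_i}$ to $I-\Pi_i$ gives
\[
\int\{1-v_i(z)\}\,dz\le m_i(\pi/\beta_i)^p.
\]
The map $k_z^\beta\mapsto k_z^{\beta_1}\otimes\dots\otimes k_z^{\beta_n}$ preserves inner products. It therefore extends to an isometry $V$ from $\mathcal F_\beta$ into $\bigotimes_i\mathcal F_{\beta_i}$. Define
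\[
D=I-V^*(\Pi_1\otimes\dots\otimes\Pi_n)V.
\]
Then $0\preceq D\preceq I$, and
\[
\langle Dk_z^\beta,k_z^\beta\rangle=1-\prod_iv_i(z)\le\sum_i\{1-v_i(z)\}.
\]
By (\ref{trace}), $\tr D\le\sum_im_i(\beta/\beta_i)^p$. Let $E$ be the span of the eigenvectors of $D$ with eigenvalue above $1/2$. Then $\dim E\le2\tr D$, and the projection onto $E^\perp$ is at most $2(I-D)$. Hence
\[
\dist(k_t^\beta,E)^2\le2\prod_i\sigma_i^2(t),\qquad t\in\R^p.
\]
Since $G_\beta(w)$ is the Gram matrix of the vectors $w_tk_t^\beta$, the lemma follows when $\beta'=\beta$.

For $\beta'<\beta$, let $U$ be the random diagonal unitary matrix with entries $e^{i\lambda\cdot t}$, $t\in S$, where $\lambda\sim N(0,(\beta-\beta')I)$. Then $G_\beta(w)=\ex\{UG_{\beta'}(w)U^*\}$. Concavity and unitary invariance give $\tau(G_{\beta'}(w);x)\le\tau(G_\beta(w);x)$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
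Let $M$ be the factor multiplying $H_p$. We choose a positive function $v$ on $S$ and two sets of at most $M$ knots, with residual standard deviations $\sigma'$ and $\sigma''$, such that
\[
\sigma\le v,\qquad\sigma'\le v,\qquad\sigma''\le2^{-1/2}\qquad\text{on }S.
\]
For (i), take $v=\kappa_S$ and let both sets attain $m_S(\min\{\kappa_S,2^{-1/2}\})$. For (ii), take $v=\sigma$, let the first set be the given knots, and let the second attain $m_S(2^{-1/2})$. After mapping $S$ and all the knots by $Q$, we may assume $Q=I$.

Let $X_t=\xi(t)/v(t)$, which has variance at most one. The covariance matrix of $\xi$ is dominated by that of $\omega$. So, in the notation of Lemma \ref{lem:max}, $\Gamma_q\preceq G_q(w)$ with $w_t=\sqrt{\mu_t}\,v(t)^{-q}$. Apply Lemma \ref{lem:fock} with $n=q+r$, all $\beta_i=1$ and $\beta'=q$, using $q$ copies of $\sigma'$ and $r$ copies of $\sigma''$. This gives
\[
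\tau\big(\Gamma_q;2M(q+r)^{p+1}\big)\le2\sum_t\mu_t\{\sigma'(t)/v(t)\}^{2q}\sigma''(t)^{2r}\le2^{1-r}.
\]
Lemma \ref{lem:max} with $d=p+1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Write $S=T$ in case (i). Put $\kappa=\kappa_S$ and $m_*=m_S(\kappa)$. The constants $c,C$ may change from line to line and depend only on the quantities named in the theorem. Suppose we have $s_1,\dots,s_n\in S$ with $n\ge2m_*$, and numbers $h,\ell,N_0,R$, such that
\begin{itemize}
\item the $s_i$ are at mutual distances at least $h$;
\item for each $i$, the other $s_j$ lie on $\ell\ge1$ hyperplanes, each at distance at least $h$ from $s_i$;
\item $S$ is covered by $N_0$ balls of radius $R$.
\end{itemize}
These are chosen in Step 5.

{\it Step 1: lower bounds on $\kappa$.} Let $\lambda_*$ be the least eigenvalue of the matrix $(\psi(s_i,s_j))$. This matrix is the sum of two covariance matrices, one of rank at most $m_*$ and one of trace at most $n\kappa^2$. So $(n-m_*)\lambda_*\le n\kappa^2$, and $\lambda_*\le2\kappa^2$. Also, $\lambda_*$ is the minimum of $\int|W|^2f$ over $W(\lambda)=\sum_jz_je^{i\lambda\cdot s_j}$ with $\sum_j|z_j|^2=1$.

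Fix a smooth nonzero function $0\le\chi\le1$ supported in the unit ball, and let $\hat\chi(x)=\int e^{i\lambda\cdot x}\chi(\lambda)d\lambda$. Since $f(\lambda)\ge g(r)\chi(\lambda/r)$,
\[
\int|W|^2f\ge r^pg(r)\sum_{i,j}z_i\bar z_j\hat\chi(r(s_i-s_j)).
\]
We have $|\hat\chi(x)|\le C\|x\|^{-p-1}$ and the points are $h$-separated. So the off-diagonal absolute row sums of the matrix $(\hat\chi(r(s_i-s_j)))$ are at most $C(rh)^{-p-1}$. This is below $\hat\chi(0)/2$ once $rh\ge C_0$, for some $C_0=C_0(p)\ge1$. With $r_0=\max\{1,C_0/h\}$ we obtain
\begin{equation}\label{high}
r_0^pg(r_0)\le C\kappa^2.
\end{equation}

Now let $0<r\le r_0$ and $\theta=r/(2\ell r_0)$. Write the hyperplanes for $s_j$ as $\{x:v_l\cdot(x-s_j)=1\}$ with $\|v_l\|\le1/h$. The function
\[
L_j(x)=\frac{\hat\chi(r(x-s_j)/2)}{\hat\chi(0)}\prod_{l=1}^\ell\frac{e^{i\theta v_l\cdot(x-s_j)}-e^{i\theta}}{1-e^{i\theta}}
\]
equals $1$ at $s_j$ and $0$ at the other points. Expanding the product shows that $L_j(x)=\int e^{i\lambda\cdot x}b_j(\lambda)d\lambda$, where $b_j$ is supported in the ball of radius $r/2+\ell\theta/h\le r$. As $|1-e^{i\theta}|\ge\theta/2$, we have $\|b_j\|_{L^2}\le Cr^{-p/2}(4/\theta)^\ell$. From $z_j=\int Wb_j$ we get $|z_j|^2\le\|b_j\|_{L^2}^2\,g(r)^{-1}\int|W|^2f$. Summing over $j$ gives
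\begin{equation}\label{low}
r^pg(r)\le Cn\kappa^2(8\ell r_0/r)^{2\ell},\qquad0<r\le r_0.
\end{equation}

{\it Step 2: polynomial approximation.} Let $d=\lceil\ell\log(8\ell)+\log n\rceil\ge\ell+1$. By (\ref{reg}), (\ref{high}) and (\ref{low}), for every $K\ge1$,
\begin{equation}\label{mass}
\int_{\|\lambda\|>Kr_0}f\le C\kappa^2K^{-2\alpha},\qquad\int_{\|\lambda\|\le r_0}(\|\lambda\|/r_0)^{2d}f\le C\kappa^2e^{2d}.
\end{equation}
If $f$ is of Mat\'ern type we take $d=\lfloor\alpha\rfloor+1$ instead. The second integral is then at most $Cr_0^{-2\alpha}$, so (\ref{mass}) still holds, by (\ref{high}).

Let $\phi(t)\in L^2(f)$ be the function $\lambda\mapsto e^{i\lambda\cdot t}$. On a ball with center $t_0$ and radius $R$, approximate it by the $L^2(f)$-valued polynomial
\[
\phi_k(t)(\lambda)=1\{\|\lambda\|\le Kr_0\}\,e^{i\lambda\cdot t_0}\sum_{j<k}\frac{\{i\lambda\cdot(t-t_0)\}^j}{j!}.
\]
The Taylor remainder is at most $(eR\|\lambda\|/k)^k$. So for $k\ge d$, (\ref{mass}) gives
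\[
\|\phi(t)-\phi_k(t)\|^2\le C\kappa^2\big\{K^{-2\alpha}+(e^2Rr_0K/k)^{2k}\big\}.
\]
Given $\delta\in(0,1]$, take $K=C\delta^{-1/\alpha}$ and $k=\lceil d+e^3Rr_0K+\log(C/\delta)\rceil$, with $C$ large. Then $\|\phi(t)-\phi_k(t)\|\le\delta\kappa$ on the ball. Moreover $k\le CD\delta^{-C}$, where $D=d+Rr_0$.

{\it Step 3: entropy.} Let $\Pi$ project $L^2(f)$ onto the orthogonal complement of $\phi(t_1),\dots,\phi(t_m)$. The canonical metric of $\xi/\kappa$ is $\|\Pi\phi(s)-\Pi\phi(t)\|/\kappa$. Suppose $y_1,\dots,y_N\in S$ lie in one of the balls and are $3\delta$-separated in this metric. Put $Y=\Pi\phi_k/\kappa$. Then $\delta\le\|Y(y_i)-Y(y_j)\|\le4$ for $i\ne j$.

Let $q=\lceil16\delta^{-2}\log(2N)\rceil$. The polynomial $t\mapsto\{1-\|Y(t)-Y(y_i)\|^2/16\}^q$ equals $1$ at $y_i$, and its value at each other $y_j$ lies in $[0,1/(2N)]$. By diagonal dominance these $N$ polynomials are linearly independent. Their degrees are at most $2kq$, so $N\le(2kq+1)^p$. Solving for $N$ gives $N\le C\{k\delta^{-2}\log(ek/\delta)\}^p$. Hence the $\delta$-covering number of $S$ in the canonical metric of $\xi/\kappa$ is at most
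\[
CM\delta^{-C},\qquad M=N_0\{D\log(eD)\}^p.
\]

{\it Step 4: tail bound.} We claim that
\begin{equation}\label{tail}
P\Big(\sup_S|\xi|>u\kappa\Big)\le CM(1+u)^Ce^{-u^2/2}.
\end{equation}
We may assume that $u$ exceeds a large constant and that $M\le e^{u^2/2}$. Split $S$ into at most $CMu^C$ cells of canonical diameter at most $u^{-2}$. Dudley's inequality \citep[Theorem 1.3.3]{at07} bounds the expected supremum of $\pm\xi/\kappa$ over a cell by
\[
C\int_0^{u^{-2}}\{\log(CM\delta^{-C})\}^{1/2}d\delta\le C/u.
\]
The variances are at most one. By the Borell--TIS inequality \citep[Theorem 2.1.1]{at07}, each such supremum exceeds $u$ with probability at most $e^{-(u-C/u)^2/2}\le e^Ce^{-u^2/2}$. Summing over cells and signs proves (\ref{tail}).

{\it Step 5: choice of points.} For (i), take the regular grid in $T$ with $j=\lceil(2m_*)^{1/p}\rceil$ points per side. Then $n=j^p$ and $h=(b-a)/(j-1)$, and coordinate hyperplanes give $\ell=p(j-1)$. Take $N_0=1$ and let $R$ be the diameter of $T$. Then $r_0\le Cm_*^{1/p}$ and $D\le Cm_*^{1/p}\log(2m_*)$, so $M\le Cm_*\log^{2p}(2m_*)$.

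For (ii), we work on a finite subset of $S$. If it has fewer than $n=2m_*$ points, the union bound suffices. Otherwise choose $s_1,\dots,s_n$ in it successively, each as far as possible from its predecessors, and let $h$ be the distance from $s_n$ to its predecessors. The $s_i$ are $h$-separated, and the balls of radius $R=h$ around them cover the subset, so $N_0=n$. The hyperplanes through $s_j$ orthogonal to $s_j-s_i$ give $\ell=n-1$. If $h>C_0$, then $r_0=1$ and (\ref{high}) gives $\kappa^2\ge cg(1)$, which is excluded by taking $\kappa_0$ small. So $Rr_0=C_0$. It follows that $M\le Cm_*^{p+1}\log^{2p}(2m_*)$ in general, and $M\le Cm_*$ for Mat\'ern type.

Finally, both assertions are trivial unless $\log m_*\le u^2/2$. In that range the logarithms are absorbed by the factor $(1+u)^C$ in (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
For the upper bound, integrate Theorem \ref{thm:stat}(i) over $u\ge\sqrt{(2+\eta)\log m}$, let $m\to\infty$, and then let $\eta\to0$.

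For the lower bound, consider the next $n$ knots. Given the values of $\xi_m$ at $t_{m+1},\dots,t_{m+i-1}$, the variable $\xi_m(t_{m+i})$ is normal with standard deviation $\kappa_{m+i-1}\ge\kappa_{m+n}$. It therefore lies in $[-x,x]$ with conditional probability at most $P(\kappa_{m+n}|Z|\le x)$. So $\sup_T|\xi_m|$ stochastically dominates the maximum of $n$ independent copies of $\kappa_{m+n}|Z|$, and
\begin{equation}\label{lower}
\ex\sup_T|\xi_m|\ge\{1-o(1)\}\,\kappa_{m+n}\sqrt{2\log n},\qquad n\to\infty.
\end{equation}

The sequence $y_m=\log(\kappa_1/\kappa_m)$ is nonnegative and nondecreasing. Using the grid of Step 5 and $m_*\le m$, inequality (\ref{low}) with $r=1$ gives $y_m\le Cm^{1/p}\log(2m)$. For Mat\'ern type, (\ref{high}) gives $y_m\le C\log(2m)$.

Fix $0<\eta<1-1/p$, or any $0<\eta<1$ for Mat\'ern type. (If $p=1$ and $f$ is not of Mat\'ern type, there is nothing to prove.) For a large integer $j$, put $n=\lfloor j^\eta\rfloor$. The interval $[j,2j]$ contains $\lfloor j/n\rfloor$ consecutive blocks $[m,m+n]$. One of them satisfies
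\[
y_{m+n}-y_m\le y_{2j}/\lfloor j/n\rfloor,
\]
and the right side tends to $0$ as $j\to\infty$. Along these $m$, $\kappa_{m+n}/\kappa_m\to1$ and $\log n/\log m\to\eta$. By (\ref{lower}) the upper limit is at least $\sqrt\eta$. Now let $\eta$ increase to the end of its range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
Let $\sigma_j$ be the residual standard deviation of $\omega_j$ given its own values at the knots. Conditioning on all the $\omega_j(t_i)$ reduces variance at least as much as conditioning on the $\omega(t_i)$. Hence $\sum_jx_j^2\sigma_j^2\le\sigma^2$.

Take $X_t=\xi(t)/\sigma(t)$. By the Schur product theorem and the multinomial theorem,
\[
\Gamma_q\preceq\sum_{n_0+\dots+n_J=q}G_{\sum_jn_j\beta_j}(w^{(n)}),\qquad
w_t^{(n)}=\Big\{\mu_t\binom q{n_0,\dots,n_J}\Big\}^{1/2}\frac{\prod_jx_j(t)^{n_j}}{\sigma(t)^q}.
\]
Apply Lemma \ref{lem:fock} to each term, with $n_j$ copies of $(\beta_j,\sigma_j)$ for each $j$, and $r$ copies of $\beta_{\max}$ paired with the knots that attain $m_0$. With $M=(\beta_{\max}/\beta_{\min})^p\max\{m,m_0\}$, the index in the lemma is at most $2M(q+r)^{p+1}$. There are at most $(q+1)^J$ terms. So (\ref{subadd}) gives
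\[
\tau\big(\Gamma_q;2M(q+r)^{p+J+1}\big)\le2^{1-r}\sum_t\mu_t\Big\{\frac{\sum_jx_j^2(t)\sigma_j^2(t)}{\sigma^2(t)}\Big\}^q\le2^{1-r}.
\]
Lemma \ref{lem:max} with $d=p+J+1$ completes the proof.
\end{proof}

\end{document}
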